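# Each Halving of a Convex Loss Costs One Gradient Evaluation When Accuracy Is Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a gradient of accuracy $\delta$ costs $\delta^{-\gamma}$. Paing and Jacot bounded the cost of minimizing a smooth convex or strongly convex loss in this model. We replace their worst-case bounds by a formula that depends on the individual loss. Let $s(t)$ be the smallest slope at points of suboptimality at least $t$, and let $\Delta_0$ be the initial suboptimality. For $\gamma>2$, one algorithm reaches suboptimality $\varepsilon$ on every convex loss, smooth or not, at expected cost $O\big(\int_{\varepsilon/4}^{\Delta_0}s(t)^{-\gamma}\,dt/t\big)$. For $\gamma\le2$ and smooth losses, the integrand gains an explicit function of the local condition number. The algorithm knows neither the slopes nor the smoothness constant. We prove a matching lower bound for randomized algorithms at every $\gamma>0$, up to constant factors in cost and accuracy. In particular, the logarithm in the strongly convex bound disappears, smoothness is unnecessary for $\gamma>2$, and the minimax cost for $\gamma\le2$ is determined.

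## 1 Introduction

When gradients come from a discretization or a simulation, their accuracy has a price. Paing and Jacot (2026) take this price to be $\delta^{-\gamma}$. Their main theorem (Theorem 4) shows that for $\gamma>2$, minimizing a smooth convex loss costs as much as one gradient of accuracy $\varepsilon/d_0$, where $d_0$ is the initial distance to a minimizer. Under $\mu$-strong convexity, accuracy $\sqrt{\mu\varepsilon}$ suffices, with an extra logarithm that they remove only in a continuous-time limit. They suggest that smoothness may be unnecessary for $\gamma>2$, and their upper and lower bounds do not match for $\gamma\le2$. We settle these three points as consequences of a stronger theorem, which prices each scale of the loss separately and needs no tuning to the problem. For exact gradients, a description of complexity by a sum over scales was recently given by Kuruzov et al. (2026). Here the method must also find out which accuracy to buy, and it never sees a function value. Appendix A discusses earlier work and the ideas we borrow.

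## 2 Setup

The loss $\mathscr L:\mathbb R^d\to\mathbb R$ is convex and bounded below. We write $\Delta(y)=\mathscr L(y)-\inf\mathscr L$ and $\Delta_0=\Delta(y_0)$, and we fix a measurable selection $f(y)\in\partial\mathscr L(y)$. **We assume that $\mathscr L$ is $\beta$-smooth only when $\gamma\le2$.** The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\gamma$, and $B(y,r)$ is the closed Euclidean ball.

### 2.1 The oracle and the slope profile

**Assumption 1** (Paing and Jacot). For every $\delta=2^{-k}$ with $k\in\mathbb Z$, there is a map $A^\delta$ with $\sup_y\|A^\delta(y)-f(y)\|\le\delta$. One call to it costs $(c/\delta)^\gamma$.

As in their oracle model, only these calls are charged. The *slope profile* of the loss is the nondecreasing function
$$s(t)=\inf\{\|g\|:\ g\in\partial\mathscr L(y),\ \Delta(y)\ge t\}.$$
If $\mathscr L$ is $\beta$-smooth, then $\|f\|^2\le2\beta\Delta$, so $s(t)^2\le2\beta t$ for $0<t\le\Delta_0$.

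The price of working at accuracy $\delta$ on the loss scale $t$ will be
$$
P(\delta,t)=\Big(\frac c\delta\Big)^{\gamma}\Phi\Big(\frac{\beta t}{\delta^2}\Big),
\qquad
\Phi(\kappa)=\begin{cases}1,&\gamma>2,\\ \log^2(2+\kappa),&\gamma=2,\\ (1+\kappa)^{(2-\gamma)/4},&\gamma<2.\end{cases}
$$
For $\gamma>2$ it does not involve $\beta$. It is nonincreasing in $\delta$ and nondecreasing in $t$, and
$$2^\gamma P(\delta,t)\le P(\delta/2,t)\le2^{\gamma+2}P(\delta,t),\qquad P(\delta,4t)\le4P(\delta,t).\tag{1}$$

| Class | Best bound of Paing and Jacot | This paper |
|---|---|---|
| Minimizer within $d_0$ | $(d_0/\varepsilon)^\gamma\,\Phi(\beta d_0^2/\varepsilon)$, optimal for $\gamma>2$ | the same, optimal for all $\gamma$ |
| $\mu$-strongly convex | $(\mu\varepsilon)^{-\gamma/2}\,\Phi(\beta/\mu)\,(1+\log\frac{\mu d_0^2}\varepsilon)$ | $(\mu\varepsilon)^{-\gamma/2}\,\Phi(\beta/\mu)$, optimal for all $\gamma$ |
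| $s(t)\ge t^{1-1/p}$, $p\ge2$ | first row | $\varepsilon^{-\gamma(1-1/p)}\,\Phi(\beta\varepsilon^{2/p-1})$ |
| $s(t)\ge\alpha$, $\gamma>2$ | none (the loss is nonsmooth) | $\alpha^{-\gamma}\log(4\Delta_0/\varepsilon)$ |

*Table 1: Expected cost of reaching suboptimality $\varepsilon$, omitting $c^\gamma$ and constants. For $\gamma<2$ the middle column is their accelerated bound.*

### 2.2 A local solver that needs no smoothness constant

The routine $\mathrm{Ball}(y,\delta,r)$ approximately minimizes $\mathscr L$ over $X=B(y,r)$. Let $\lambda=\delta/r$ and let $\Pi$ be the projection onto $X$. Start from $x=z=y$ and $W=H=0$.

1. **Trial.** Put $a=4^{-H}$, $\sigma=2^H\delta$ and $\tau=a/(W+a)$. Compute
$$v=(1-\tau)x+\tau z,\quad g=A^\sigma(v),\quad \bar z=\Pi(z-ag/\lambda),\quad x^+=(1-\tau)x+\tau\bar z.$$
2. **Check.** Accept the trial if
$$\|A^\sigma(x^+)-g\|\le\tfrac{\lambda}{4a}\|\bar z-z\|+3\sigma.\tag{2}$$
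Otherwise increase $H$ by one and go to step 1.
3. **Correction.** For $0\le h<H$, let $\omega_h=\min\{(h+1)^2,(H-h)^2,H\}$ and $p_h=4^{h-H}\omega_h\le\frac14$. Draw independent $B_h\sim\mathrm{Bernoulli}(p_h)$ and set
$$\tilde g=g+\sum_{h<H}\frac{B_h}{p_h}\big(A^{2^h\delta}(v)-A^{2^{h+1}\delta}(v)\big),\qquad z^+=\Pi(z-a\tilde g/\lambda).$$
Only the terms with $B_h=1$ are evaluated.
4. **Update.** Replace $(x,z,W)$ by $(x^+,z^+,W+a)$. If $W\ge1$, return $x$. Otherwise decrease $H$ by one and go to step 1.

**Proposition 2** (Local solver). *The output $x$ of $\mathrm{Ball}(y,\delta,r)$ lies in $B(y,r)$, and*
$$\mathbb E\Big[\mathscr L(x)-\min_{B(y,r)}\mathscr L\Big]\le100\,\delta r,\qquad\mathbb E[\mathrm{Cost}]\lesssim P(\delta,\delta r).$$

*Sketch of proof.* The line search uses only coarse deterministic calls and ends before the correction is drawn, so it does not bias the correction. For $\gamma>2$, a step of weight $a$ costs about $a(c/\delta)^\gamma$, and the weights sum to less than $2$. The number of steps is then irrelevant. For $\gamma\le2$, smoothness bounds that number by $1+16\sqrt{\beta r/\delta}$. The proof is in Appendix B.1.

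## 3 Multilevel descent through the scales of the loss

### 3.1 Each scale is paid for once

**Theorem 3** (Cost of optimization on every instance). *There is a randomized algorithm whose inputs are $y_0$, $\varepsilon$, $\gamma$ and any power of two $\delta_0\ge\|f(y_0)\|$, with the following property. Let Assumption 1 hold, let $0<\varepsilon<\Delta_0$, and suppose that the integral below is finite. The algorithm produces points $y_1,y_2,\dots$, and there is a random index $I$ such that $\Delta(y_i)\le\varepsilon$ for all $i\ge I$ and*
$$
\mathbb E\big[\text{cost of computing }y_1,\dots,y_I\big]\ \lesssim\ \int_{\varepsilon/4}^{\Delta_0}\Big(\frac c{s(t)}\Big)^{\gamma}\,\Phi\Big(\frac{\beta t}{s(t)^2}\Big)\frac{dt}t.\tag{3}
$$

The bound does not depend on $\delta_0$, and one call at any level, however cheap, supplies a valid $\delta_0$. No minimizer needs to exist. For $\gamma>2$, the bound charges each halving of the loss a constant number of gradient evaluations, at an accuracy equal to the slope on that scale.

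*Sketch of proof.* Phase $i$ works at accuracy $\delta_i=2^{-i}\delta_0$. Its task is to clear all scales $t$ at which $s(t)$ is a large multiple of $\delta_i$, while paying only for scales below the current suboptimality. Each scale is then charged a geometric series, dominated by $P(s(t),t)$.

The current suboptimality is unknown, and repeating every local solve until it is reliable would lose an unbounded factor. For $\gamma\ge2$ we certify decreases of the loss from directional derivatives, and follow the suboptimality by a random walk on scales. For $\gamma<2$ the price grows geometrically with the scale, so repeated visits to the top scale are too expensive. That same growth lets us drive the gradient norm down at no extra cost, and the gradient norm certifies the end of a phase. Appendices B.2 to B.4 give the algorithm and the proof.

**Corollary 4** (The two classical cases).

*(a) If a minimizer lies within a known distance $d_0$ of $y_0$, one obtains $\mathbb E\Delta(\hat y)\le\varepsilon$ at expected cost $\lesssim(cd_0/\varepsilon)^\gamma\,\Phi(\beta d_0^2/\varepsilon)$.*

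*(b) Let $\varepsilon<\Delta_0$, and suppose that $s(t)^2\ge2\mu t$ for $t\le\Delta_0$, as holds under $\mu$-strong convexity. Then (3) is*
$$\lesssim\big(c/\sqrt{\mu\varepsilon}\big)^\gamma\,\Phi(\beta/\mu).$$
*If $\mu$ is known, the algorithm can stop after a prescribed number of phases with $\mathbb E\Delta(\hat y)\le\varepsilon$, within the same expected cost.*

Neither part requires knowing $\beta$, and neither requires smoothness when $\gamma>2$.

### 3.2 The integral is optimal

An algorithm *solves a class with budget $B$* if, on every instance of the class, it spends at most $B$ and returns $\hat y$ with $\Delta(\hat y)\le\varepsilon$ with probability at least $\frac12$. Classes contain instances of every dimension. The algorithm may know the class and may query any point.

**Theorem 5** (Optimality). *Let $\gamma,c,\beta,\varepsilon>0$ and $\bar\Delta>128\varepsilon$. Let $\underline s$ be positive and nondecreasing on $[\varepsilon/4,\bar\Delta]$, with $10^5\,\underline s(t)^2\le\beta t$. Consider the convex $\beta$-smooth instances with $\varepsilon<\Delta_0\le\bar\Delta$ and $s\ge\underline s$ on that interval. The infimum $B^*$ of the budgets that solve this class satisfies*
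$$\int_{128\varepsilon}^{\bar\Delta}P(\underline s(t),t)\frac{dt}t\ \lesssim\ B^*\ \lesssim\ \int_{\varepsilon/4}^{\bar\Delta}P(\underline s(t),t)\frac{dt}t.$$

Up to its constant, the condition on $\underline s$ is forced by smoothness. For $\gamma>2$ it excludes no profile, since $\beta$ may be taken large without changing $P$. If $\underline s(2t)\le C\underline s(t)$ and $\bar\Delta\ge256\varepsilon$, the two integrals agree up to a factor depending on $C$ and $\gamma$.

**Corollary 6** (Minimax cost in all three regimes). *For every $\gamma>0$:*

*(a) If $\beta d_0^2\ge1200\,\varepsilon$, solving the convex $\beta$-smooth instances with a minimizer within $d_0$ requires budget $\gtrsim(cd_0/\varepsilon)^\gamma\,\Phi(\beta d_0^2/\varepsilon)$.*

*(b) If $\beta\ge1201\,\mu$, solving the $\mu$-strongly convex $\beta$-smooth instances requires budget $\gtrsim(c/\sqrt{\mu\varepsilon})^\gamma\,\Phi(\beta/\mu)$.*

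These bounds also apply to guarantees in expectation. By Markov's inequality, a method with $\mathbb E\Delta(\hat y)\le\varepsilon/4$ and $\mathbb E[\mathrm{Cost}]\le B/4$ solves the class when it is halted at budget $B$. The lower bound of Paing and Jacot (their Theorem 7) lacks the factor $\Phi$. Corollary 6 shows that their squared logarithm at $\gamma=2$ and their accelerated exponents for $\gamma<2$ are necessary.

*Sketch of proof.* The hard loss has one stage per scale. A stage contains chains of hidden coordinates, and each chain is visible only at sufficiently fine accuracy. The next stage stays inactive until a majority of these chains have been traversed, so the costs of the stages add. At $\gamma=2$, a stage has about $\log\kappa$ chains, each costing about $\log\kappa$ evaluations. The proof is in Appendix C.

## 4 Three examples

**Growth conditions.** Suppose that $\Delta(y)\ge\alpha\operatorname{dist}(y,\arg\min\mathscr L)^p$ whenever $\Delta(y)\le\Delta_0$. Take $t\le\Delta_0$ and $y$ with $\Delta(y)\ge t$. Let $y^*$ be the nearest minimizer, and let $y_t\in[y^*,y]$ have suboptimality $t$. By convexity, every subgradient at $y$ has norm at least $t/\|y_t-y^*\|$. Hence $s(t)\ge\alpha^{1/p}t^{1-1/p}$.

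For $\gamma>2$ and $p>1$, the integral is dominated by its last scale, so optimization costs a bounded number of evaluations at accuracy $\alpha^{1/p}\varepsilon^{1-1/p}$. For $p=1$ it costs order $\log(\Delta_0/\varepsilon)$ evaluations at accuracy $\alpha$, and Theorem 5 shows that this logarithm cannot be removed.

**The LASSO.** Adding a subgradient of the $\ell_1$ penalty to a hierarchy for the least-squares gradient gives a hierarchy for the LASSO objective. This objective satisfies the growth condition with $p=2$ on its initial sublevel set (Bolte et al., 2017). For $\gamma>2$ the cost is therefore $O(\varepsilon^{-\gamma/2})$, even for a rank-deficient design and with $\alpha$ unknown.

**Huber-type losses.** Let $s(t)$ be of order $\min\{\alpha,\sqrt{\beta t}\}$, take $\varepsilon=\alpha^2/\beta$, and let $K=\Delta_0/\varepsilon$ be large. The bound (3) is $(c/\alpha)^\gamma$ times $\log K$, $\log^3K$ or $K^{(2-\gamma)/4}$, for $\gamma>2$, $\gamma=2$ and $\gamma<2$ respectively. With $d_0$ of order $\Delta_0/\alpha$, the first row of Table 1 is at least of order $(c/\alpha)^\gamma K^\gamma$.

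## 5 Conclusion

When accuracy has a power-law price, the cost of convex optimization is an integral of local prices over the scales of the loss. It can be attained without knowing the geometry of the loss, and knowing the slope profile improves the worst case only by constants.

Our constants are large and have not been optimized. The algorithm needs a lower bound on the slope in order to stop with a guarantee on the loss. The lower bounds use high dimension, and we count only oracle cost.

## Appendix A. Related work

**Priced accuracy.** The model, the three regimes and the form of $\Phi$ in the worst-case upper bounds are due to Paing and Jacot (2026). Step 3 of Ball is their randomized telescope, which goes back to Giles (2008) and Rhee and Glynn (2015). We modify its probabilities so that they do not depend on $\gamma$. Hu et al. (2024) study multilevel gradient methods with random oracles. Van Dessel and Glineur (2024) and Suvorikova et al. (2026) optimize accuracy schedules for given methods.

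**Unknown growth.** A lower bound on $s$ is a Kurdyka–Łojasiewicz inequality; see Bolte et al. (2017). For exact oracles, adaptation to growth is studied by Roulet and d'Aspremont (2017), Renegar and Grimmer (2018), Wu and Grimmer (2026) and Jiang et al. (2026). Closest in form to our result is that of Kuruzov et al. (2026), who obtain a parameter-free method and matching randomized lower bounds for regular smoothness and growth profiles. For unbiased noise, see Juditsky and Nesterov (2014) and Zhu et al. (2016). These works count calls to a single oracle. In our model the accuracy is a decision, and for $\gamma>2$ the cost depends on no smoothness or Lipschitz constant.

**Borrowed techniques.** Ball combines acceleration and backtracking in the style of Lan (2012) and Nesterov (2015) with a double projection as in Kavis et al. (2019). Testing for dyadic decreases follows Renegar and Grimmer. The backtracking walk is inspired by Feige et al. (1994). The shrinking balls of Appendix B.4 are an analogue of the accumulative regularization of Allen-Zhu (2018) and Lan et al. (2023). Each chain in Appendix C is a function of Nemirovski and Yudin (1983), smoothed as in Guzmán and Nemirovski (2015). Hiding chains by a random embedding follows Woodworth and Srebro (2016) and Carmon et al. (2020).

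## Appendix B. Proofs

### B.1 Proof of Proposition 2

**Termination.** All points lie in $X$, where $f$ is bounded. Condition (2) holds once $\sigma\ge2\sup_X\|f\|$. Hence $H$ and the number $N$ of accepted steps have deterministic upper bounds. A step accepted with $H=0$ ends the run, so $H\ge0$ throughout and the final $W$ lies in $[1,2)$.

**The correction.** Condition on everything up to the acceptance of a trial. Then $\mathbb E\tilde g=A^\delta(v)$, and $\|A^\delta(v)-g\|\le2\sigma$. The $h$-th difference has norm at most $3\cdot2^h\delta$, and $\sum_h1/\omega_h\le\pi^2/3+1$. Therefore
$$\mathbb E\|\tilde g-g\|^2\le4\sigma^2+9\sigma^2\sum_{h<H}\omega_h^{-1}\le43\sigma^2.$$

**Loss.** Let $u$ minimize $\mathscr L$ on $X$, and put $\rho=\|\bar z-z\|$. Apply the subgradient inequality at $x^+$ towards $v$, and at $v$ towards $x$ and $u$. This gives
$$(W+a)\mathscr L(x^+)-W\mathscr L(x)-a\mathscr L(u)\le a\langle f(v),\bar z-u\rangle+a\langle f(x^+)-f(v),\bar z-z\rangle.$$
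By (2), the last term is at most
$$\tfrac\lambda4\rho^2+5a\sigma\rho\le\tfrac\lambda2\rho^2+25a^2\sigma^2/\lambda.$$
The two projections satisfy
$$a\langle\tilde g,z^+-u\rangle\le\tfrac\lambda2\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big),$$
$$a\langle g,\bar z-z^+\rangle\le\tfrac\lambda2\big(\|z-z^+\|^2-\|\bar z-z^+\|^2-\rho^2\big).$$
Add them and apply Young's inequality to $a\langle\tilde g-g,\bar z-z^+\rangle$:
$$a\langle\tilde g,\bar z-u\rangle\le\tfrac\lambda2\big(\|z-u\|^2-\|z^+-u\|^2-\rho^2\big)+\tfrac{a^2}{2\lambda}\|\tilde g-g\|^2.$$
Since $a$ and $\bar z$ are fixed before the draw, $\mathbb E\,a\langle f(v)-\tilde g,\bar z-u\rangle\le2a\delta r$. Also $a^2\sigma^2/\lambda=a\delta r$. So the potential
$$V=W\big(\mathscr L(x)-\mathscr L(u)\big)+\tfrac\lambda2\|z-u\|^2$$
increases in conditional expectation by at most $(25+21.5+2)\,a\delta r$. Initially $V\le\delta r/2$. Since $N$ is bounded and the weights sum to less than $2$, the final potential has expectation at most $100\delta r$. The loss bound follows from $W\ge1$.

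**Number of steps under smoothness.** Put $\kappa=\beta r/\delta$. Since $x^+-v=\tau(\bar z-z)$, a trial is accepted whenever
$$a^2\le(W+a)/(4\kappa).\tag{4}$$
Let $a_n$ be the $n$-th accepted weight and $W_n=a_1+\dots+a_n$. If the very first trial is accepted, then $N=1$. Otherwise $a_n^2\ge W_n/(64\kappa)$ for every $n$, by induction:

- If the weight $4a_n$ was just rejected, then (4) failed for it, which gives the inequality.
- If not, then $a_n=4a_{n-1}$ and $W_n\le5W_{n-1}$, so the inequality is inherited from $n-1$.

Thus $\sqrt{W_n}-\sqrt{W_{n-1}}\ge a_n/(2\sqrt{W_n})\ge1/(16\sqrt\kappa)$. Since $W_{N-1}<1$, we get $N\le1+16\sqrt\kappa$.

**Cost.** Let $\Psi(n)$ be $1$, $(1+\log n)^2$ or $n^{1-\gamma/2}$ for $\gamma>2$, $\gamma=2$ or $\gamma<2$. It is nondecreasing and concave on $[1,\infty)$. In units of $(c/\delta)^\gamma$, a correction has conditional expected cost at most
$$2a\sum_{h<H}\omega_h2^{(2-\gamma)h}\lesssim a\Psi(1/a).$$
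Here we bound $\omega_h$ by $(h+1)^2$, $H$ and $(H-h)^2$ in the three regimes respectively.

A trial costs $2a^{\gamma/2}\le2a\Psi(1/a)$. The trial weights in step $n$ decrease geometrically from $4a_{n-1}$, or from $1$ when $n=1$. The total expected cost is therefore $\lesssim1+\mathbb E\sum_na_n\Psi(1/a_n)$. By Jensen's inequality,
$$\sum_na_n\Psi(1/a_n)\le W_N\Psi(N/W_N)\le2\Psi(N)\lesssim\Phi(\kappa).$$
For $\gamma>2$ we have $\Psi=1$, so smoothness is not used. ∎

### B.2 Slopes and certified decreases

Write $m_y(r)=\min_{B(y,r)}\mathscr L$ and $\chi(y,r)=(\mathscr L(y)-m_y(r))/r$.

**Lemma 7.**

*(a) If $x\in B(y,r)$ and $\rho>0$, then $\chi(x,\rho)\le\chi(y,r)+(\mathscr L(x)-m_y(r))/\rho$.*

*(b) If $t,b>0$, $\Delta(y)\ge t+b$ and $s(t)\ge b/r$, then $m_y(r)\le\mathscr L(y)-b$.*

*(c) If the first trial of $\mathrm{Ball}(y,\delta,r)$ is accepted, then $\|f(y)\|\le\chi(y,r)+6\delta$.*

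*Proof.* (a) The function $m_y$ is convex, so $m_x(\rho)\ge m_y(r+\rho)\ge m_y(r)-\rho\chi(y,r)$.

(b) Let $u$ attain $m_y(r)$. If $\Delta(u)<t$, we are done. Otherwise apply (a) with $x=u$ and let $\rho\to0$. The left side tends to the least norm of a subgradient at $u$. Hence $\chi(y,r)\ge s(t)\ge b/r$.

(c) In the first trial, $a=\tau=1$, $\sigma=\delta$ and $v=y$. If $\|g\|\le\delta$, the claim is clear. Otherwise $x^+=y-rg/\|g\|$, and (2) gives $\|f(x^+)-g\|\le5\delta$. Then
$$\mathscr L(y)-\mathscr L(x^+)\ge\langle f(x^+),y-x^+\rangle\ge r(\|g\|-5\delta)\ge r(\|f(y)\|-6\delta).\qquad∎$$

From now on $M=2^{11}$.

**Lemma 8.** *There is a routine $\mathrm{Test}(y,\delta,t)$, of expected cost $\lesssim P(\delta,t)$, that either fails or returns $y'$ with $\mathscr L(y')\le\mathscr L(y)-t$. If $m_y(t/\delta)\le\mathscr L(y)-Mt$, it fails with probability at most $1/15$.*

*Proof.* Let $x=\mathrm{Ball}(y,\delta,t/\delta)$ and $D(u)=\langle f(y+u(x-y)),y-x\rangle$. The function $D$ is nonincreasing, and $\int_0^uD=\mathscr L(y)-\mathscr L(y+u(x-y))$.

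One call to $A^\delta(y)$ lets us choose $n_*\ge1$ with $2^{-n_*}D(0)\le t$. For $0\le n\le n_*$, one call at accuracy $2^{\lfloor n/2\rfloor}\delta$ gives a number $D_n$ with
$$D(2^{-n})-2^{1+\lfloor n/2\rfloor}t\le D_n\le D(2^{-n}).$$
These calls cost $\lesssim(c/\delta)^\gamma$ in total, whatever $n_*$ is.

Put $\Sigma=\sum_{n=0}^{n_*}2^{-n-1}(D_n)_+$. If $\Sigma<t$, fail. Otherwise return $y'=y+2^{-n_0}(x-y)$, where $n_0$ is the least $n$ with $D_n>0$. Since $D>0$ on $[0,2^{-n_0}]$, the lower Riemann sum gives $\mathscr L(y)-\mathscr L(y')\ge\Sigma\ge t$.

The upper Riemann sum gives
$$\mathscr L(y)-\mathscr L(x)\le t+\sum_{n=1}^{n_*}2^{-n}D(2^{-n})_+\le2\Sigma+5t.$$
Under the stated hypothesis, failure therefore implies $\mathscr L(x)-m_y(t/\delta)>(M-7)t$. By Proposition 2 and Markov's inequality, this has probability at most $100/(M-7)<1/15$. ∎

We use the scales $t_j=2^j\varepsilon$ for $j\ge0$ and the accuracies $\delta_i=2^{-i}\delta_0$. Let $h(y)$ be the largest $j$ with $t_j<\Delta(y)$, or $0$ if there is none. Then $\Delta(y)\le t_{h(y)+1}$.

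For $t\in[t_j/4,t_j/2]$, monotonicity and (1) give $P(s(t_j/2),t_j)\le4P(s(t),t)$. To prove Theorem 3, it is thus enough to bound the expected cost by a constant times
$$\sum_{j:\,t_j<\Delta_0}P\big(s(t_j/2),t_j\big).\tag{5}$$

### B.3 Proof of Theorem 3 for $\gamma\ge2$

The routine $\mathrm{Walk}(y,\delta)$ starts at height $j=0$ and repeatedly calls $\mathrm{Test}(y,\delta,t_j/(2M))$.

- On success, it replaces $y$ by the returned point and increases $j$ by one.
- On failure, it replaces $j$ by $\max\{j-1,0\}$.
- It stops when the number of tests reaches $40M(1+Y)$, where $Y$ is the greatest height reached so far.

The walk never increases the loss.

**Lemma 9.** *The expected cost of $\mathrm{Walk}(y,\delta)$ is $\lesssim(h+1)P(\delta,t_h)$, where $h=h(y)$. If $t\ge\varepsilon$ and $s(t/2)\ge M\delta$, its output has suboptimality at most $t$ with probability at least $\frac12$.*

*Proof.* A success at height $j$ forces $t_j\le2Mt_{h+1}$. Hence $Y\le h+14$, and the cost bound follows from Lemma 8 and (1).

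For the current point, put $u=\log_2(\Delta(y)/\varepsilon)$. Call a failure *false* if it occurs while $\Delta(y)>t$ and $j\le u$. In that situation $\Delta(y)\ge t/2+t_j/2$. Lemma 7(b), applied at level $t/2$ with $b=t_j/2$ and $r=t_j/(2M\delta)$, gives the hypothesis of Lemma 8. So each test is a false failure with conditional probability at most $1/15$.

Let $F_n$ count the false failures among the first $n$ tests. Then $2^{4F_n-n}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $\frac12$ it never reaches $2$, so that $F_n\le n/4$ for all $n$. Work on this event, and suppose for a contradiction that the output has suboptimality greater than $t$. Then $u>0$ throughout.

Until $j$ first exceeds $u$, all failures are false, so $j\ge n-2F_n\ge n/2$ after $n$ tests. The walk cannot stop in this period, which lasts at most $2Y$ tests. At its end, $u<Y$. We now count the later tests.

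- A success with $j\ge\lfloor u\rfloor$ removes at least a fraction $1/(4M)$ of the suboptimality, so it lowers $u$ by at least $1/(4M)$. There are at most $4MY$ such successes.
- The deficit $(\lfloor u\rfloor-j)_+$ starts at zero. Only a false failure can raise it, and by at most one. A success with $j<\lfloor u\rfloor$ lowers it. There are therefore at most $F_n$ such successes.
- A failure that is not false lowers $j$ by one. The number of these is at most $Y$ plus the number of later successes.

The total number $n$ of tests thus satisfies
$$n\le2Y+F_n+Y+2(4MY+F_n)\le(3+8M)Y+\tfrac34n.$$
This gives $n<40M(1+Y)$, contradicting the stopping rule. ∎

**Distributing the cost over scales.** Put $\hat P=P$ for $\gamma>2$. For $\gamma=2$, define $\hat P$ by replacing $\Phi(\kappa)$ with $\Phi(\kappa)+\kappa^{-1/2}$. Halving $\delta$ multiplies $\hat P$ by a factor in $[2,2^{\gamma+2}]$. We claim that
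$$(h+1)P(\delta,t_h)\lesssim\sum_{j\le h}\hat P(\delta,t_j).\tag{6}$$
This is immediate for $\gamma>2$. For $\gamma=2$, let $\kappa_j=\beta t_j/\delta^2$.

- If $\kappa_h\ge2^{h/2}$, then every $j\in[3h/4,h]$ has $\kappa_j\ge\sqrt{\kappa_h}$, so $\Phi(\kappa_j)\ge\Phi(\kappa_h)/4$.
- Otherwise $(h+1)\Phi(\kappa_h)\lesssim(h+1)^3\lesssim2^{h/4}\le\kappa_0^{-1/2}$.

**The algorithm.** Let $q=\lceil\gamma\rceil+3$. Phase $i$ obtains $y_{i+1}$ from $y_i$ by $q$ consecutive walks at accuracy $\delta_i$. Let $I$ be the first index with $\Delta(y_I)\le\varepsilon$. By monotonicity, all later points satisfy the same bound.

**Cost.** For $t_j<\Delta_0$, let $i_j$ be the least integer with $M\delta_{i_j}\le s(t_j/2)$. It is positive because $s(t_j/2)\le\|f(y_0)\|\le\delta_0$. By Lemma 9,
$$\Pr(\Delta(y_i)>t_j)\le2^{-q(i-i_j)}\qquad(i\ge i_j).\tag{7}$$
By Lemma 9 and (6), the expected cost of the phases before $I$ is at most a constant times
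$$\sum_{j:\,t_j<\Delta_0}\ \sum_{i\ge0}\Pr(\Delta(y_i)>t_j)\,\hat P(\delta_i,t_j)\ \lesssim\sum_{j:\,t_j<\Delta_0}\hat P(\delta_{i_j},t_j).$$
The inner sum is dominated by a geometric series on each side of $i_j$, since $q\ge\gamma+3$. For $\gamma=2$ we have $\delta_{i_j}^2\le s(t_j/2)^2\le\beta t_j$, so $\hat P(\delta_{i_j},t_j)\lesssim P(\delta_{i_j},t_j)$. Finally $\delta_{i_j}>s(t_j/2)/(2M)$, and (1) gives (5). ∎

### B.4 Proof of Theorem 3 for $\gamma<2$

The routine $\mathrm{Shrink}(y,\delta,t)$ starts from $x_0=y$. For $l=0,1,\dots$, let $r_l=2^{-l}t/\delta$, and let $\delta'_l$ be the largest power of two not exceeding $\delta/(l+1)^2$. Run $\mathrm{Ball}(x_l,\delta'_l,r_l)$. If its first trial is accepted, stop and return $x_l$. Otherwise call its output $x_{l+1}$.

**Lemma 10.** *The expected cost of $\mathrm{Shrink}(y,\delta,t)$ is $\lesssim P(\delta,t)$. If $\Delta(y)\le t$, its output $x$ satisfies $\mathbb E\|f(x)\|\le400\delta$.*

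*Proof.* Put $\kappa=\beta t/\delta^2$ and $\kappa_l=\beta r_l/\delta'_l\le2(l+1)^22^{-l}\kappa$. By (4), the routine stops at the latest when $\kappa_l\le\frac14$. This occurs at a deterministic index $l_*\lesssim\log(2+\kappa)$. With $b=(2-\gamma)/4>0$, Proposition 2 bounds the expected cost by a constant times
$$\Big(\frac c\delta\Big)^\gamma\sum_{l\le l_*}(l+1)^{2\gamma}(1+\kappa_l^b)\lesssim\Big(\frac c\delta\Big)^\gamma\big((l_*+1)^{2\gamma+1}+\kappa^b\big)\lesssim P(\delta,t).$$

If $\Delta(y)\le t$, then $\chi(x_0,r_0)\le\delta$. By Lemma 7(a) and Proposition 2, $\chi(x_{l+1},r_{l+1})-\chi(x_l,r_l)$ is bounded above by a nonnegative variable of conditional mean at most $200\delta'_l$. Summing and applying Lemma 7(c) gives
$$\mathbb E\|f(x)\|\le(1+200\pi^2/6+6)\delta\le400\delta.\qquad∎$$

**The algorithm.** Phase $i$ proceeds in rounds $j=0,1,\dots$. Round $j$ runs both $\mathrm{Shrink}(y_i,\delta_i,t_j)$ and $\mathrm{Shrink}(y_0,\delta_i,t_j)$. The first output $x$ with $\|A^{\delta_i}(x)\|\le(2M-1)\delta_i$ becomes $y_{i+1}$.

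Consequently $\|f(y_i)\|\le4M\delta_i$ for all $i\ge0$, and so
$$\Delta(y_i)\ge t\quad\Longrightarrow\quad s(t)\le4M\delta_i.\tag{8}$$
Let $I$ be the least $i$ with $4M\delta_i<s(\varepsilon)$. Then $\Delta(y_i)<\varepsilon$ for all $i\ge I$.

**Cost.** Let $h=\min\{h(y_0),h(y_i)\}$. By Lemma 10 and Markov's inequality, each round $j>h$ fails with conditional probability at most $400/(2M-2)<\frac18$. By (1), the price grows by a factor at most $4$ per round. The conditional expected cost of phase $i$ is therefore $\lesssim\sum_{j\le h}P(\delta_i,t_j)$.

For $i<I$, every pair $(i,j)$ in this sum has $t_j<\Delta_0$ and $4M\delta_i\ge s(t_j)$. This follows from (8) for $j\ge1$ and from the definition of $I$ for $j=0$. Summing the geometric series in $i$ gives $\lesssim\sum_{t_j<\Delta_0}P(s(t_j),t_j)$, which is at most (5). ∎

### B.5 Proof of Corollary 4

For (a), run $\mathrm{Ball}(y_0,\delta,d_0)$, where $\delta$ is the largest power of two not exceeding $\varepsilon/(100d_0)$.

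For (b), we have $P(s(t),t)\le(c/\sqrt{2\mu t})^\gamma\Phi(\beta/\mu)$, and integration gives the first claim. For the second, return $y_n$, where $n$ is the least index with $4M\delta_n\le\sqrt{\mu\varepsilon}$.

If $\gamma<2$, (8) gives $\Delta(y_n)<\varepsilon$. If $\gamma\ge2$, then $s(t_j/2)\ge2^{2+j/2}M\delta_n$, so $i_j\le n-1-j/2$. By (7),
$$\mathbb E\Delta(y_n)\le\varepsilon+\sum_{j\ge0}t_j2^{-q(1+j/2)}\le2\varepsilon.$$

Phases $I\le i<n$ have $h(y_i)=0$. Each costs $\lesssim\hat P(\delta_i,\varepsilon)$, where $\hat P=P$ for $\gamma<2$. Since $\delta_{n-1}>\sqrt{\mu\varepsilon}/(4M)$ and $\mu\le\beta$, their total is $\lesssim P(\sqrt{\mu\varepsilon},\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

## Appendix C. The integral is optimal

### C.1 A loss with one stage per scale

Fix $\beta>0$, new scales $t_1,\dots,t_J$ with $t_{j+1}=t_j/8$, and numbers $s_j>0$ such that $\kappa_j:=\beta t_j/s_j^2\ge64$.

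**Chains.** Stage $j$ has $2m_j-1$ chains, indexed by a set $\mathcal C_j$ of positive integers with
$$4m_j\sum_{l\in\mathcal C_j}16^l\le\kappa_j.\tag{9}$$
We choose them as follows.

- For $\gamma>2$, take $m_j=1$ and $\mathcal C_j=\{1\}$.
- For $\gamma=2$, take $\mathcal C_j=\{1,\dots,2m_j-1\}$, with $m_j$ maximal subject to (9).
- For $\gamma<2$, take $m_j=1$ and $\mathcal C_j=\{l\}$, with $l$ maximal subject to (9).

Chain $l$ has weight $G_{jl}=2^ls_j$ and coordinates $z_{jlk}$ for $1\le k\le n_{jl}:=m_j4^l$. Give each of these coordinates the *toll* $(c/G_{jl})^\gamma$. A whole chain then has toll $m_j2^{(2-\gamma)l}(c/s_j)^\gamma$. Maximality gives $m_j\gtrsim\log(2+\kappa_j)$ when $\gamma=2$, and $16^l>\kappa_j/64$ when $\gamma<2$. In all three cases,
$$\text{any }m_j\text{ chains of stage }j\text{ have total toll}\gtrsim P(s_j,t_j).\tag{10}$$

**The polyhedral function.** Each stage has one more coordinate, its *key* $w_j$. Let $\xi\in\mathbb R^n$ collect all the coordinates. Put $e_0=0$ and $e_j=t_j-s_jw_j$. Let $\Gamma_j$ be the sum of the $m_j$ largest of the chain values
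$$G_{jl}\max_k\big(-z_{jlk}-2(k-1)G_{jl}/\beta\big),\qquad l\in\mathcal C_j.$$
Define
$$T_j=\big[\max\{2t_j+\Gamma_j,\ e_j\}-e_{j-1}/2\big]_+,\qquad T=\sum_jT_j,\qquad F=T+S\operatorname{dist}_{\ell_1}(\cdot,\mathcal B).$$
Here $\mathcal B=\{z\ge0,\ 0\le w_j\le t_j/s_j\text{ for all }j\}$, and $S$ is any number larger than the Lipschitz constant $\operatorname{Lip}T$. The function $F$ is convex, Lipschitz and nonnegative. We use three facts about it.

- On $\mathcal B$ we have $\Gamma_j\le0$ and $0\le e_j\le t_j$, so $T_j\le2t_j$.
- Since $e_j\le T_j+e_{j-1}/2$, induction gives $F\ge e_J$ everywhere.
- $F$ vanishes at the point $\xi^*$ given by $w_j=t_j/s_j$ and $z_{jlk}=2t_j/(m_jG_{jl})$. The stage-$j$ part of $\xi^*$ has norm at most $3t_j/s_j$.

**Embedding and smoothing.** Let $D\ge2$, and let $\pi_1,\dots,\pi_n$ be independent and uniform in $\{1,\dots,D\}$. The isometry $U:\mathbb R^n\to\mathbb R^{n\times D}$ places $\xi_i$ at position $(i,\pi_i)$. With $R=4\|\xi^*\|$ and $y_0=0$, define
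$$\mathscr L(y)=\min_{\|x\|\le R}\Big\{F(U^\top x)+\frac\beta2\|x-y\|^2\Big\}.$$
This Moreau envelope is convex and $\beta$-smooth, and it attains its minimum $0$ at $U\xi^*$. If $p(y)$ denotes the minimizing $x$, then $\nabla\mathscr L(y)=\beta(y-p(y))$.

Write $\xi=U^\top y$. The optimality condition for $p=p(y)$ is $\beta(y-p)=Ug+\nu p$, where $g\in\partial F(U^\top p)$ and $\nu\ge0$ is the multiplier of the ball. With $\theta=\beta/(\beta+\nu)\in(0,1]$, it reads $p=\theta(y-Ug/\beta)$, where
$$g\in\partial F\big(\theta(\xi-g/\beta)\big),\qquad\theta^2\big(\|y\|^2-\|\xi\|^2+\|\xi-g/\beta\|^2\big)\le R^2,\tag{11}$$
with equality if $\theta<1$. These conditions are necessary and sufficient, and they involve only $\xi$ and $\|y\|$. Fix a measurable choice of $(\theta,g)$ as a function of $(\xi,\|y\|)$.

### C.2 What one query reveals

Call a set $\mathcal K$ of coordinates a *state at stage $j$* if it consists of all coordinates of the earlier stages and a prefix of each chain of stage $j$. A chain is *finished* if it is contained in $\mathcal K$.

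**Lemma 11.** *Let $(\theta,g)$ satisfy (11), and put $\bar\xi=\theta(\xi-g/\beta)$.*

*(a) If $\xi_i=0$, then $0\le\bar\xi_i\le G_{jl}/\beta$ when $i$ belongs to chain $(j,l)$, and $0\le\bar\xi_i\le s_j/\beta$ when $i$ is the key $w_j$. Within chain $(j,l)$, $\sum_{i:\,\xi_i=0}|g_i|\le G_{jl}$.*

*(b) Suppose that $\xi$ is supported on a state $\mathcal K$ at stage $j$. Outside $\mathcal K$, the vector $g$ can be nonzero only at the next coordinate of each chain of stage $j$, and at $w_j$. It can be nonzero at $w_j$ only if at least $m_j$ chains of stage $j$ are finished.*

*Proof.* Write $g=g'+g''$, where $g'\in\partial T(\bar\xi)$ and $g''$ comes from the distance term. Each $T_j$ is a maximum of affine functions. Hence, on chain $(j,l)$, the vector $g'$ is nonpositive, has $\ell_1$ norm at most $G_{jl}$, and is supported on maximizing indices $k$. At $w_j$ it is at least $-s_j$, and it is negative only if the piece $e_j-e_{j-1}/2$ of $T_j$ is active.

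Let $\xi_i=0$, so that $\bar\xi_i=-\theta g_i/\beta$. If $g_i>0$, then $\bar\xi_i<0$ and $g_i\le\operatorname{Lip}T-S<0$, a contradiction. If $g_i<0$, then $\bar\xi_i>0$ and $g''_i\ge0$, so $g'_i\le g_i<0$. This proves (a). It also shows that $g_i\ne0$ requires $g'_i<0$.

For (b), we evaluate all functions at $\bar\xi$ and use (a).

*Later stages.* For $j'>j$ we have $\max\{2t_{j'}+\Gamma_{j'},e_{j'}\}\le2t_{j'}$, while $e_{j'-1}\ge\frac{63}{64}t_{j'-1}>4t_{j'}$. So $T_{j'}$ vanishes near $\bar\xi$, and $g$ vanishes on stage $j'$.

*Chains of stage $j$.* Let $k<k'$ be positions outside $\mathcal K$ in one chain. The $k$-th term of its maximum is at least $-(2k-1)G_{jl}/\beta$, and the $k'$-th is at most $-2kG_{jl}/\beta$. So $k'$ is not maximizing.

*The key.* If fewer than $m_j$ chains are finished, then at least $m_j$ are unfinished. Each unfinished chain has value at least $-2n_{jl}G_{jl}^2/\beta$, by its last term. Then (9) gives $\Gamma_j\ge-t_j/2$. Thus $2t_j+\Gamma_j>t_j\ge e_j$, and the key piece is inactive. ∎

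### C.3 The hierarchy

Fix $\eta>0$, and put $\zeta=6\eta\sqrt n\,(\beta R+\operatorname{Lip}F)$. We take $\eta$ small enough that $\zeta\le s_J$ and $2\zeta<\beta R$.

Given $y$, obtain $\tilde\xi$ from $U^\top y$ by setting to zero all entries of absolute value at most $\eta\|y\|$. Let $(\theta,g)$ be the chosen solution of (11) for $(\tilde\xi,\|y\|)$.

Given also $\delta$, obtain $\hat g$ from $g$ as follows. Take the last stage, if there is one, in which $g$ has a nonzero chain entry. In every chain of that stage with $G_{jl}\le\delta/4$, erase the entries $g_i$ for which $\tilde\xi_i=0$. Set
$$A^\delta(y)=\begin{cases}\beta y,&\delta\ge\beta R,\\ \beta(1-\theta)y+\theta U\hat g,&2\zeta\le\delta<\beta R,\\ \nabla\mathscr L(y),&\delta<2\zeta.\end{cases}$$

**Lemma 12.** *These maps satisfy Assumption 1. Moreover, if $\tilde\xi$ vanishes at $w_J$, then $\mathscr L(y)>t_J/2$.*

*Proof.* The first case follows from $\|p(y)\|\le R$, and the third is exact.

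For the second, construct $\tilde y$ with $U^\top\tilde y=\tilde\xi$ and $\|\tilde y\|=\|y\|$ by lengthening the component of $y$ orthogonal to the range of $U$. Then $\|y-\tilde y\|\le2\eta\sqrt n\,\|y\|$. Let $p=p(y)$ and $\tilde p=p(\tilde y)=\theta(\tilde y-Ug/\beta)$, with multipliers $\nu$ and $\tilde\nu=\beta/\theta-\beta$. The formula for $\tilde p$ gives $\theta\|y\|\le R+\operatorname{Lip}F/\beta$.

Subtract the two optimality conditions and use the monotonicity of $\partial F$:
$$\beta\langle y-\tilde y,p-\tilde p\rangle\ge\beta\|p-\tilde p\|^2+\nu\langle p,p-\tilde p\rangle+\tilde\nu\langle\tilde p,\tilde p-p\rangle\ge\Big(\beta+\frac{\tilde\nu}2\Big)\|p-\tilde p\|^2.$$
The last step holds because a positive multiplier places its point on the sphere of radius $R$. Hence $\|p-\tilde p\|\le2\theta\|y-\tilde y\|$.

Now $\beta(1-\theta)y+\theta Ug=\beta\big(y-\tilde p-\theta(y-\tilde y)\big)$. This vector is within $3\beta\theta\|y-\tilde y\|\le\zeta\le\delta/2$ of $\nabla\mathscr L(y)$. By Lemma 11(a), the erased entries have norm at most $\sum_{l:\,G_{jl}\le\delta/4}G_{jl}\le\delta/2$. This proves the accuracy.

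If $\tilde\xi$ vanishes at $w_J$, then Lemma 11(a) and $\|p-\tilde p\|\le\zeta/\beta$ bound the $w_J$ coordinate of $U^\top p$ by $2s_J/\beta$. Therefore
$$\mathscr L(y)\ge e_J(U^\top p)\ge t_J-2s_J^2/\beta>t_J/2.\qquad∎$$

### C.4 Every stage must be paid for

**Proposition 13.** *There is $\lambda_\gamma>0$ with the following property. For every algorithm with budget $B<\lambda_\gamma\sum_jP(s_j,t_j)$, some choice of $\eta,D,\pi$ makes its output satisfy $\mathscr L(\hat y)>t_J/2$ with probability at least $\frac34$.*

*Proof.* Take $\eta$ so small that $(c/(2\zeta))^\gamma>B$. The exact levels are then unaffordable. Answers with $\delta\ge\beta R$ do not depend on $\pi$. There are at most $N=B(\beta R/c)^\gamma$ other queries, which we call informative.

*An ideal run.* Maintain a set $\mathcal K$, initially empty. Answer each informative query as in Appendix C.3, except that $\tilde\xi$ is also set to zero outside $\mathcal K$. Then add the support of $\hat g$ to $\mathcal K$. If a key has been added, add its whole stage. By Lemma 11(b), $\mathcal K$ remains a state until $w_J$ is added.

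*Tolls.* Consider a query at accuracy $\delta$ during stage $j$. Its support contains at most one new coordinate per chain. If $g$ is nonzero at such a coordinate, then $j$ is the stage in which entries are erased. So new chain coordinates survive in $\hat g$ only when $G_{jl}>\delta/4$. Their total toll is at most
$$\sum_{l:\,G_{jl}>\delta/4}(c/G_{jl})^\gamma\le\frac{4^\gamma}{1-2^{-\gamma}}\Big(\frac c\delta\Big)^\gamma.$$
Before $w_j$ is added, $m_j$ chains of stage $j$ must be finished in this way. By (10), if $\lambda_\gamma$ is small enough, the ideal run never adds $w_J$.

*Comparison with the real run.* In the ideal run, the query and $(\pi_i)_{i\in\mathcal K}$ determine which coordinates are added next. The answer depends on $\pi$ only through the enlarged set. Hence, conditionally on the history and on $(\pi_i)_{i\in\mathcal K}$, the remaining $\pi_i$ are independent and uniform.

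A point $y$ has at most $\eta^{-2}$ entries of absolute value greater than $\eta\|y\|$. Consider the event that some informative query, or the output, has $|y_{i,\pi_i}|>\eta\|y\|$ for some $i$ outside the current $\mathcal K$. Its probability is at most $(N+1)n\eta^{-2}/D$, which is below $\frac14$ for large $D$.

Outside this event the real and ideal runs coincide, and the output has $\tilde\xi=0$ at $w_J$. Lemma 12 then gives $\mathscr L(\hat y)>t_J/2$. Averaging over $\pi$ yields one fixed instance. ∎

### C.5 Proofs of Theorem 5 and Corollary 6

**Upper bound in Theorem 5.** Run the algorithm of Theorem 3 with a budget equal to a sufficiently large constant times the upper integral, and return the last $y_i$ computed. Markov's inequality gives success probability at least $\frac12$.

**Lower bound in Theorem 5.** Take
$$t_j=8^{-j-1}\bar\Delta,\qquad s_j=12\,\underline s(8t_j),\qquad S=\operatorname{Lip}T+3\underline s(\bar\Delta).$$
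Let $J\ge1$ be the last index with $t_J>2\varepsilon$. Then $\kappa_j\ge10^5/1152>64$ and $8t_J\le128\varepsilon$. Lemma 12 gives $\mathscr L(0)>\varepsilon$, and $\mathscr L(0)\le F(0)<3t_1\le\bar\Delta$.

We check that $s\ge\underline s$. Let $t\in[\varepsilon/4,\bar\Delta]$ and $\mathscr L(y)\ge t$. With $p=p(y)$ and $\bar\xi=U^\top p$,
$$\mathscr L(y)=F(\bar\xi)+\|\nabla\mathscr L(y)\|^2/(2\beta).$$
If the second term is at least $t/2$, then $\|\nabla\mathscr L(y)\|\ge\sqrt{\beta t}\ge\underline s(t)$. Otherwise $F(\bar\xi)\ge t/2$. In that case we find a unit direction $v$ along which $F$ decreases at rate at least $3\underline s(t)$.

- If $\bar\xi\notin\mathcal B$, move a violating coordinate towards $\mathcal B$. The rate is at least $S-\operatorname{Lip}T\ge3\underline s(t)$.
- If $\bar\xi\in\mathcal B$, let $j$ be the first index with $T_j>0$. Then $t/2\le F(\bar\xi)<3t_j$, so $s_j\ge12\underline s(t)$. Increase each $z_{jlk}$ at speed $s_j/(m_jG_{jl})$. If $e_j>0$, also increase $w_j$ at unit speed; if $e_j=0$, the key piece is inactive because $T_j>0$. This motion stays in $\mathcal B$ initially and has speed at most $\sqrt3$. It lowers $T_j$ at rate $s_j$, raises $T_{j+1}$ at rate at most $s_j/2$, and changes no other term. After normalization, the rate is at least $s_j/4\ge3\underline s(t)$.

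It remains to respect the ball. If $\|p\|<R$, the direction $Uv$ is feasible. If $\|p\|=R$, let $v^*$ be the unit vector from $p$ towards $U\xi^*$. Then $\langle p,v^*\rangle\le-3R/5$, so $Uv+2v^*$ points strictly into the ball and has norm at most $3$. Directional derivatives are sublinear, and $F\circ U^\top$ does not increase along $v^*$. The rate of decrease along $Uv+2v^*$ is therefore still at least $3\underline s(t)$.

The vector $\nabla\mathscr L(y)$ is a subgradient at $p$ of $F\circ U^\top$ restricted to the ball. It follows that $\|\nabla\mathscr L(y)\|\ge\underline s(t)$, so the instances belong to the class.

Proposition 13 now gives $B^*\gtrsim\sum_jP(s_j,t_j)$. For $t\in[8t_j,64t_j]$,
$$P(\underline s(t),t)\le P(s_j/12,64t_j)\lesssim P(s_j,t_j).$$
These intervals cover $[128\varepsilon,\bar\Delta]$, which proves the lower bound. ∎

**Corollary 6.** For (a), take $J=1$, $t_1=2\varepsilon$ and $s_1=6\varepsilon/d_0$. Then $\|U\xi^*\|\le d_0$ and $\kappa_1=\beta d_0^2/(18\varepsilon)\ge64$. Proposition 13 and (1) give the claim.

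For (b), apply (a) with target $2\varepsilon$, smoothness $\beta-\mu$ and $d_0^2=2\varepsilon/\mu$. Add $\frac\mu2\|y\|^2$ to the loss and $\mu y$ to every oracle answer. The new loss is $\mu$-strongly convex and $\beta$-smooth, and its minimum is at most $\varepsilon$. Any $\varepsilon$-minimizer of it is thus a $2\varepsilon$-minimizer of the original loss, and the bound of (a) becomes $\gtrsim(c/\sqrt{\mu\varepsilon})^\gamma\,\Phi(\beta/\mu)$. ∎
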